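# Minimal Inhibition in Binary Networks with Multiple Coding Levels

Claude

*Autonomous unpublished manuscript*

**We ask how much inhibition $N$ binary excitatory neurons need in order to hold $P$ random patterns as fixed points, when the synapses are chosen optimally and the coding level of each pattern is drawn from a fixed distribution $\mu$ on a compact subinterval of $(0,1)$. With one coding level, order $N$ patterns can be stored without inhibition. For every other $\mu$ we show that the capacity without inhibition is $(1+o(1))\log N/r^*$. The constant $r^*$ is explicit and is the same for binary and for nonnegative real synapses. We then count the binary inhibitory neurons needed to store more, assuming binary excitatory synapses and a bounded density for $\mu$. Let $Q=P/\log N$ exceed a large constant, and let $P\le N^{1-\varepsilon}$. If the inhibitory neurons see only the total excitatory activity, their minimal number is of order $Q^{1/2}$. If each may select its excitatory inputs, it is of order $Q^{1/3}\log Q$. If they may also inhibit one another, it is $\frac12\log_2Q+O(1)$. When $P$ is a small multiple of $N$, the three numbers are $N^{1/2+o(1)}$, of order $N^{1/3}\log^{2/3}N$, and $(\frac12+o(1))\log_2N$.**

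## 1 Introduction

Amit and Huang (2010) studied a network of binary neurons and binary excitatory synapses in which every stimulus has its own coding level, drawn from a distribution $\mu$. Under their Hebbian rule the fields grow with the coding level, so no single threshold serves all patterns. They restored retrieval by subtracting a term proportional to the total activity, which they attributed to a pool of inhibitory neurons. This suggests two questions. Is inhibition forced by the stimuli, or could a better choice of excitatory synapses replace it? If it is forced, how large must the pool be?

For a single coding level, optimal capacity has been studied since Gardner (1988). Replica calculations show that it stays linear in $N$ under sign constraints (Amit, Campbell, & Wong, 1989) and for synapses in $\{0,1\}$ (Gutfreund & Stein, 1990). Brunel (1994) found that the capacity of an excitatory network is affected even by the binomial fluctuations of pattern size. Chechik, Meilijson, and Ruppin (2001) treated heterogeneous coding levels for Hebbian rules and proposed normalizing the incoming synapses. Senn and Fusi (2005) used graded global inhibition to learn with bounded excitatory synapses. Rubin, Abbott, and Sompolinsky (2017) derived an optimal fraction of inhibitory synapses. In their memory networks the inhibitory activities are prescribed or arise from random wiring, and they explicitly set aside the case where these activities are optimized. That is the case studied here.

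Our first result is that without inhibition, any fixed nondegenerate $\mu$ supported away from 0 and 1 lowers the optimal capacity from order $N$ to an explicit multiple of $\log N$. This is not a consequence of the monotonicity of excitatory networks, since with high probability no pattern contains another.

Our second result assumes binary excitatory synapses and a bounded density for $\mu$. It bounds the least number of binary inhibitory neurons from both sides, for three circuits. The reason behind all three answers is that the inhibitory neurons must report the coding level to an accuracy of about $\sqrt{\log N/P}$. An inhibitory neuron with only excitatory inputs suffers from the limitation it is meant to cure: it can respond freely only within a window of coding levels of width about $(\log N/P)^{1/3}$. This leads to a cube root law, which we determine up to constants for $P$ between a large multiple of $\log N$ and a small multiple of $N$.

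The geometric tool is known. The convex hull of a random sample contains the points for which every surrounding half-space is sufficiently probable (Dyer, Füredi, & McDiarmid, 1992; Giannopoulos & Hartzoulaki, 2002; Hayakawa, Lyons, & Oberhauser, 2021). Proposition 1 combines this principle with the rounding theorem of Spencer (1985). The main new difficulty lies in the lower bounds, where the inhibitory activity may be adapted to all the patterns.

Section 2 defines the stimuli and the circuits. Section 3 treats networks without inhibition, and section 4 counts inhibitory neurons. Section 5 discusses the scope of the results. The longer proofs are collected in the appendix.

## 2 Stimuli and Circuits

**2.1 Stimuli.** Fix a probability distribution $\mu$ on $[a,b]\subset(0,1)$. The coding levels $F=(F_1,\dots,F_P)$ are independent with law $\mu$. Given $F$, the variables $\xi_j^{(p)}$, $j\le N$, $p\le P$, are independent Bernoulli$(F_p)$. We call $\xi^{(p)}\in\{0,1\}^N$ the $p$th pattern and $\xi_j\in\{0,1\}^P$ the *profile* of neuron $j$. Let $\nu_u$ be the product of the Bernoulli$(u_p)$ laws. Given $F$, the profiles are independent with law $\nu_F$.

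For a nonempty set $B$ of neurons, put $\bar\xi_B^{(p)}=|B|^{-1}\sum_{j\in B}\xi_j^{(p)}$. We omit $B$ when it is the whole network. Hoeffding's lemma bounds $\mathsf E\exp\{t\sqrt{|B|}(\bar\xi_B^{(p)}-F_p)\}$ by $e^{t^2/8}$. Averaging over a centered normal $t$ of variance 2 gives

$$\mathsf E\exp\{|B|(\bar\xi_B^{(p)}-F_p)^2\}\le\sqrt2. \tag{2.1}$$

**2.2 Storage.** The network has excitatory states $x\in\{0,1\}^N$ and inhibitory states $z\in\{0,1\}^K$. Its fixed points are the solutions of

$$x_i=\mathbf 1\Big[\sum_{j\in B_i}x_j-\sum_l\eta_{il}z_l>\theta_i\Big],\qquad z_l=\mathbf 1\Big[\sum_{j\in A_l}x_j-\sum_{l'\ne l}\zeta_{ll'}z_{l'}>\vartheta_l\Big]. \tag{2.2}$$

The sets $B_i\not\ni i$ and $A_l$ list the potentiated excitatory synapses. The inhibitory strengths $\eta,\zeta$ are nonnegative reals, and the thresholds are real. The network *stores* the patterns if for every $p$ there is a $z^{(p)}$ such that $(\xi^{(p)},z^{(p)})$ solves equation 2.2. All parameters may depend on the patterns. We distinguish three circuits:

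- *Pooled:* every $A_l$ is the whole network, and $\zeta=0$.
- *Tuned:* the $A_l$ are arbitrary, and $\zeta=0$.
- *Coupled:* both the $A_l$ and $\zeta$ are arbitrary.

Let $K_{\rm pool}$, $K_{\rm tune}$, and $K_{\rm coup}$ be the least $K$ for which some network of the given kind stores the patterns.

**2.3 Conventions.** The letters $c,C$ denote positive constants that depend only on $\mu,a,b$ and may change from line to line. "With high probability" means with probability tending to 1 as $N\to\infty$, along any sequence $P=P(N)$ in the stated range. The norm $\|\cdot\|$ is Euclidean, $\alpha=\min(a,1-b)/2$, and

$$D(u\|f)=u\log\frac uf+(1-u)\log\frac{1-u}{1-f}.$$

## 3 Capacity without Inhibition

**3.1 Fields That Binary Synapses Can Produce.** An arbitrarily chosen set of inputs produces a normalized field close to $F_p$ on pattern $p$. By selecting the inputs, a neuron can move its fields to other values, within a budget of relative entropy.

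**Proposition 1.** *Condition on $F$. Let $P<N$, $4/N\le\epsilon<1$, and $k=\lfloor N\epsilon/4\rfloor$. There is a constant $C_1$ for which the following fails with probability at most $4(2eN/P)^{2P}e^{-N\epsilon/16}$. For every neuron $i$ and every $u\in[\alpha,1-\alpha]^P$ with*

$$\sum_pD(u_p\|F_p)+C_1(1+\|u-F\|)\le\log(1/\epsilon), \tag{3.1}$$

*there is a set $B\not\ni i$ such that*

$$\big||B|-k\big|\le C\sqrt P,\qquad \max_p\Big|\sum_{j\in B}\xi_j^{(p)}-ku_p\Big|\le C\sqrt P. \tag{3.2}$$

The proof is in the appendix. The statement is uniform in $u$, so $u$ may depend on the patterns.

We will often take $\epsilon=\sqrt{P/N}$. The left side of equation 3.1 is at most $C(1+\|u-F\|^2)$. Hence there is a $c_1>0$ such that for $P\le c_1N$, equation 3.1 follows from

$$\|u-F\|^2\le c_1\log(N/P), \tag{3.3}$$

and the failure probability is at most $4e^{-\sqrt N/32}$. In this case $k=\lfloor\sqrt{NP}/4\rfloor$.

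**3.2 The Sharp Threshold.** A neuron with normalized threshold $\theta$ pays for each pattern whose coding level is on the wrong side of $\theta$. The prices for outputs 1 and 0 are

$$\psi_\theta(f,1)=D(\theta\|f)\mathbf 1[f<\theta],\qquad \psi_\theta(f,0)=D(\theta\|f)\mathbf 1[f>\theta].$$

Both are convex and continuously differentiable in $\theta$. The price of a profile $x\in\{0,1\}^P$ is $\Psi_\theta(x)=\sum_p\psi_\theta(F_p,x_p)$. Capacity is limited by the most expensive of the $N$ profiles, which leads us to define

$$\Lambda_\theta(s)=\int\log\big(fe^{s\psi_\theta(f,1)}+(1-f)e^{s\psi_\theta(f,0)}\big)\mu(df),\qquad r^*=\inf_{\theta\in[a,b],\ s>1}\frac{\Lambda_\theta(s)}{s-1}.$$

By Jensen's inequality,

$$r^*\ge r_0:=\min_{\theta\in[a,b]}\int\big[f\psi_\theta(f,1)+(1-f)\psi_\theta(f,0)\big]\mu(df),$$

and $r_0>0$ unless $\mu$ is a point mass.

**Theorem 1.** *Suppose that $\mu$ is not a point mass and that $K=0$. Fix $\delta\in(0,1)$.*

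1. *If $P\le(1-\delta)\log N/r^*$, then with high probability the patterns can be stored with binary synapses and a common threshold.*
2. *If $P\ge(1+\delta)\log N/r^*$, then with high probability they cannot be stored, even with arbitrary real synapses $J_{ij}\ge0$, $j\ne i$, and individual thresholds.*

**Proof.** Deleting patterns preserves storage. It is therefore enough to consider $P=\lfloor r^{-1}\log N\rfloor$ with $r$ fixed. The case $r<r^*$ is treated in the appendix.

Let $r>r^*$. Choose $\theta$ and $s>1$ with $\Lambda_\theta(s)<r(s-1)$, and then $r'<r$ with $r+\Lambda_\theta(s)<sr'$. By Chernoff's bound and the law of large numbers, with high probability $F$ satisfies

$$\mathsf P\big(\max_i\Psi_\theta(\xi_i)>r'P\mid F\big)\le N\exp\{P(\Lambda_\theta(s)-sr'+o(1))\}\to0.$$

For neuron $i$, put $u_p=\max(F_p,\theta)+1/P$ if $\xi_i^{(p)}=1$, and $u_p=\min(F_p,\theta)-1/P$ otherwise. Then $\sum_pD(u_p\|F_p)\le\Psi_\theta(\xi_i)+C\le r'P+C$. So equation 3.1 holds for all $i$ with $\epsilon=N^{-1+\delta'}$, for a fixed small $\delta'>0$. The failure probability in proposition 1 tends to 0, and $k/P\gg\sqrt P$. The resulting sets $B_i$ store the patterns with threshold $k\theta$. ∎

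## 4 The Number of Inhibitory Neurons

Put

$$Q=\frac P{\log N},\qquad Q'=\frac P{\log(N/P)}.$$

For $P\le N^{1-\varepsilon}$ we have $Q\le Q'\le Q/\varepsilon$.

**Theorem 2.** *Suppose that $\mu$ has a bounded density, and consider the networks of equation 2.2, whose excitatory synapses are binary. There are constants $c,C$ such that for $C\log N\le P\le cN$, with high probability,*

$$c\sqrt Q\le K_{\rm pool}\le C\sqrt{Q'},$$

$$c\,Q^{1/3}\log Q\le K_{\rm tune}\le C\,Q^{1/3}\log Q,$$

$$\tfrac12\log_2Q-C\le K_{\rm coup}\le\tfrac12\log_2Q'+C.$$

Throughout this section $P$ is in this range, so $Q$ and $N/P$ may be assumed to exceed any given constant. When $\mu$ has a bounded density, the following event has high probability:

$$\mathcal E_0:\quad\text{every interval }I\text{ contains at most }CP(|I|+Q^{-1/2})\text{ of the }F_p.$$

To see this, cut $[0,1]$ into intervals of length $Q^{-1/2}$ and apply Chernoff's bound to each, noting that $PQ^{-1/2}=\sqrt Q\log N$.

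**4.1 An Estimate of the Coding Level Is Sufficient.** Let $\Delta=\frac14\sqrt{c_1/Q'}$ and $k=\lfloor\sqrt{NP}/4\rfloor$. In our range, $N^{-1/2}\le\Delta\le\alpha/4$ and $k\Delta\ge c\sqrt N$.

**Proposition 2.** *For any $\mu$, the following holds with high probability. For every vector $\hat F$ with*

$$\|\hat F-F\|\le2\Delta\sqrt P,\qquad\max_p|\hat F_p-F_p|\le\alpha/2, \tag{4.1}$$

*there are sets $B_i\not\ni i$ such that for all $i$ and $p$,*

$$(2\xi_i^{(p)}-1)\Big(\sum_{j\in B_i}\xi_j^{(p)}-k\hat F_p\Big)\ge\tfrac32k\Delta.$$

**Proof.** Take $u_p=\hat F_p+2\Delta(2\xi_i^{(p)}-1)$. Then $u\in[\alpha,1-\alpha]^P$ and $\|u-F\|^2\le16P\Delta^2$, which is equation 3.3. The error $C\sqrt P$ in equation 3.2 is at most $k\Delta/2$ when $P/N$ is small. ∎

It is thus enough to build inhibitory neurons for which $\hat F_p=\sum_lv_lz_l^{(p)}$, with $v_l\ge0$, satisfies equation 4.1. We then set $\eta_{il}=kv_l$ and $\theta_i=0$.

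By equation 2.1 and Hoeffding's inequality, with high probability $\sum_p(\bar\xi^{(p)}-F_p)^2\le P/N$ and $\max_p|\bar\xi^{(p)}-F_p|\le\alpha/4$. So equation 4.1 holds whenever $|\hat F_p-\bar\xi^{(p)}|\le\Delta$ for all $p$. In particular, the graded inhibition of Amit and Huang permits the storage of $cN$ patterns for every $\mu$. For $\mu=\delta_f$ the constant $\hat F_p=f$ does the same with no inhibition.

**4.2 Three Constructions.** Let $d=\lceil\log_2(1/\Delta)\rceil$, and let $\bar x$ be the mean excitatory activity.

*Pooled circuit.* Take $K=\lceil1/\Delta\rceil$, $z_l=\mathbf 1[\bar x>l/K]$, and $v_l=1/K$.

*Coupled circuit.* Take $K=d$, $z_l=\mathbf 1[\bar x-\sum_{l'<l}2^{-l'}z_{l'}>2^{-l}]$, and $v_l=2^{-l}$. This is the classical successive approximation converter, and all its lateral connections are inhibitory.

In both cases $\sum_lv_lz_l\in[\bar x-\Delta,\bar x]$. This proves the first and third upper bounds.

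*Tuned circuit.* Cut $[0,1)$ into bins $I=[s,s+w)$ of width $w=1/\lceil MQ^{1/3}\rceil$, where $M$ is a large constant. Give each bin $d$ neurons. On pattern $p$ we want the $m$th of them to output

$$z_{I,m}^{(p)}=\begin{cases}0&\text{if }F_p<s,\\ \text{the }m\text{th binary digit of }(F_p-s)/w&\text{if }F_p\in I,\\ 1&\text{if }F_p\ge s+w.\end{cases}$$

Give it the weight $v_{I,m}=w2^{-m}$. If $F_p\in[s,s+w)$, the lower bins contribute $s(1-2^{-d})$ to $\hat F_p$, and the pattern's own bin contributes $F_p-s$ up to an error of $w2^{-d}$. Thus $|\hat F_p-F_p|\le2^{-d}\le\Delta$. Since $\log Q'\le C\log Q$, the circuit has $d/w\le CQ^{1/3}\log Q$ neurons.

It remains to realize these outputs. Condition on $F\in\mathcal E_0$, and fix $I$ and $m$. The set $S=\{p:|F_p-s|\le2w\}$ has at most $CPw$ elements, with $C$ independent of $M$. Using only $F$, enlarge it to a set $S'$ with $Pw\le|S'|\le CPw$. Put

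$$u_p=F_p+3w(2z_{I,m}^{(p)}-1)\quad\text{on }S,\qquad u_p=F_p\quad\text{on }S'\setminus S.$$

Each $u_p$ lies on the desired side of $s$, at distance at least $w$. Moreover,

$$\sum_{p\in S'}(u_p-F_p)^2\le CPw^3\le CM^{-3}\log N,\qquad |S'|\le N^{3/4}.$$

For large $M$, equation 3.3 therefore holds for the patterns in $S'$ alone. Proposition 1 provides a set $A$ with $|A|\ge\sqrt{NPw}/5$ and $|\bar\xi_A^{(p)}-u_p|\le C/\sqrt N\le w/2$ on $S'$.

The set $A$ is chosen independently of the patterns outside $S'$. For each of these, $|F_p-s|>2w$, and $|\bar\xi_A^{(p)}-F_p|>w$ has probability at most $2e^{-2|A|w^2}\le2e^{-cN^{1/6}}$. A union bound over bins, digits, and patterns shows that with high probability the neurons $\mathbf 1[\bar\xi_A^{(p)}>s]$ all have the desired outputs. This proves the second upper bound.

**4.3 An Estimate of the Coding Level Is Necessary.** Let $Z$ be a 0/1 matrix with rows $z^{(1)},\dots,z^{(P)}$. We say that $Z$ *supports* the patterns if for every $i$ there are a set $B_i\not\ni i$ and a real affine function $v$, depending on $i$, with

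$$\xi_i^{(p)}=\mathbf 1\Big[\sum_{j\in B_i}\xi_j^{(p)}>v(z^{(p)})\Big]\quad\text{for all }p. \tag{4.2}$$

The inhibitory states of any storing network support the patterns. Let $\Delta_0=C_2/\sqrt Q$. We call $Z$ *accurate* if some affine $v$ satisfies $|v(z^{(p)})-F_p|\le\Delta_0$ for at least $P/2$ patterns.

By equation 2.1 and Markov's inequality, the bound

$$\sum_p(\bar\xi_B^{(p)}-F_p)^2\le P/|B|+3\log N \tag{4.3}$$

fails for a given $B$ with probability at most $N^{-3|B|}$. So the event $\mathcal E_1$ that it holds for all nonempty $B$ has high probability.

**Proposition 3.** *The constant $C_2$ can be chosen so that the following holds for large $N$. Condition on $F$ and on the profiles of a fixed set $R$ of at most $N/2$ neurons. Let $Z$ be determined by these data, have at most $\sqrt P$ columns, and not be accurate. Then the conditional probability that $\mathcal E_1$ holds and $Z$ supports the patterns is at most $N^{-3N}$.*

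The proof is in the appendix. The probability is small enough to allow a union bound over inhibitory activities.

Suppose that the inhibitory population takes at most $L=\lfloor c\sqrt Q\rfloor$ different states on the patterns. Group the patterns by state, and let $Z$ be the $P\times L$ indicator matrix of the groups. Every function of the state is a linear function of the row of $Z$, so $Z$ supports the patterns.

An affine function takes at most $L$ values on the rows of such a matrix. On $\mathcal E_0$, it is therefore within $\Delta_0$ of $F_p$ for at most $CLP\Delta_0<P/2$ patterns, if $c$ is small. So none of these matrices is accurate. There are at most $L^P\le N^N$ of them. By proposition 3 with $R=\emptyset$, with high probability none supports the patterns.

A pooled circuit has at most $K+1$ states, and any circuit has at most $2^K$. This proves the first and third lower bounds.

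**4.4 The Cube Root Law.** A tuned circuit can have exponentially many states, so the last argument gives only a logarithmic bound for it. The following proposition completes the proof of theorem 2.

**Proposition 4.** *Let $\mu$ have a bounded density. Put $w=1/\lceil Q^{1/3}\rceil$ and $K=\lfloor\sigma w^{-1}\log(1/w)\rfloor$. If $\sigma$ is a small enough constant and $Q$ is large enough, then with high probability:*

1. *Every tuned network with $K$ inhibitory neurons that stores the patterns has an accurate matrix of inhibitory states.*
2. *No tuned circuit with $K$ neurons has an accurate matrix of states.*

The proof is in the appendix. A smaller circuit can be padded with unused neurons, so $K_{\rm tune}>K$.

## 5 Discussion

For a fixed nondegenerate $\mu$ and large $N$, the need for inhibition observed by Amit and Huang is a property of the stimuli. Without it, no learning rule can keep the last $P$ patterns as fixed points once $P$ exceeds $\log N/r^*$ by a fixed factor.

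When the coding levels have a bounded density, the cost of the remedy depends strongly on the circuit. Selective excitatory input to the inhibitory cells lowers the exponent from $1/2$ to $1/3$. Connections among those cells make the cost logarithmic, with roughly a fourfold gain in capacity for each added cell. Some assumption on $\mu$ is needed here. With only $n$ coding levels, $n-1$ pooled neurons identify every $F_p$ with high probability, and proposition 2 gives linear capacity.

The results are asymptotic, and the constants are large when the levels are close together. For equally likely levels $0.02$ and $0.04$, $1/r^*$ is about $10^4$, so theorem 1 is not informative for a few thousand neurons. We have not treated coding levels that tend to 0 with $N$, and our constructions are not local learning rules. The lower bounds in theorem 2 use binary excitatory synapses, and we do not know whether they hold for synapses of unlimited precision. Finally, when $P$ is proportional to $N$, the pooled bounds differ by a factor of order $\sqrt{\log N}$ and the coupled bounds by an additive $O(\log\log N)$.

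## Appendix: Proofs

**Proof of Proposition 1.** We use two published results.

(a) *Relative deviations* (Anthony & Shawe-Taylor, 1993, with Sauer's bound for half-spaces). Take $N>P$ independent points from a law $\nu$ on $\{0,1\}^P$. Except with probability at most $4(2eN/(P+1))^{P+1}e^{-N\epsilon/16}$, every closed half-space of $\nu$-measure at least $\epsilon$ contains at least $N\epsilon/2$ of the points.

(b) *Rounding* (Spencer, 1985; Lovász, Spencer, & Vesztergombi, 1986). For an $m\times n$ matrix $W$ with entries in $\{0,1\}$ and any $y\in[0,1]^n$, there is a $y'\in\{0,1\}^n$ with $\|W(y-y')\|_\infty\le C\sqrt m$.

We first show that if $u$ satisfies equation 3.1, every closed half-space $H\ni u$ has $\nu_F(H)\ge\epsilon$. Such an $H$ contains a set $\{x:\langle y,x-u\rangle\ge0\}$ with $y\neq0$. For $X\sim\nu_u$, the variable $S=\langle y,X-u\rangle$ is centered, and $\mathsf ES^4\le C(\mathsf ES^2)^2$ because $u_p\in[\alpha,1-\alpha]$. By the Hölder and Cauchy–Schwarz inequalities,

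$$\frac{(\mathsf ES^2)^{3/2}}{(\mathsf ES^4)^{1/2}}\le\mathsf E|S|=2\mathsf ES_+\le2(\mathsf ES^2)^{1/2}\,\mathsf P(S>0)^{1/2}.$$

Hence $\nu_u(H)\ge c_0$ for a constant $c_0>0$. Under $\nu_u$, the variable $\log(\nu_u/\nu_F)$ has mean $\sum_pD(u_p\|F_p)$ and variance at most $C\|u-F\|^2$. Using Chebyshev's inequality to discard a set of $\nu_u$-measure at most $c_0/2$, we obtain

$$\nu_F(H)\ge\frac{c_0}2\exp\Big\{-\sum_pD(u_p\|F_p)-C\|u-F\|\Big\}\ge\epsilon,$$

provided that $C_1$ is large.

On the event in (a), each such $H$ contains at least $2k-1\ge k$ profiles $\xi_j$ with $j\ne i$, and hence the average of $k$ of them. So no hyperplane separates $u$ from the compact convex set

$$\Big\{k^{-1}\sum_{j\ne i}y_j\xi_j:\ 0\le y_j\le1,\ \sum_{j\neq i}y_j=k\Big\},$$

and $u$ belongs to it. Apply (b) to the matrix whose columns are these profiles, with a row of ones added. This gives equation 3.2. ∎

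**Proof of Theorem 1, Part 2.** Let $P=\lfloor r^{-1}\log N\rfloor$ with $0<r<r^*$.

*Step 1: A tilted law.* For measurable $g:[a,b]\to[0,1]$, put

$$H(g)=\int D(g(f)\|f)\,\mu(df),\qquad G(g,\theta)=\int\big[g(f)\psi_\theta(f,1)+(1-g(f))\psi_\theta(f,0)\big]\mu(df),$$

and $G(g)=\min_{\theta\in[a,b]}G(g,\theta)$. Then $H$ is convex and bounded, and $G(g)$ is concave. Pointwise maximization gives

$$\sup_g\{sG(g,\theta)-H(g)\}=\Lambda_\theta(s)\ge r^*(s-1),\qquad s\ge1.$$

With $t=1/s$ this reads

$$\sup_g\{G(g,\theta)+t(r^*-H(g))\}\ge r^*.$$

Since $H$ is bounded, the inequality also holds at $t=0$.

The expression in braces is concave in $g$. It is continuous and convex in $(\theta,t)$ on the compact convex set $[a,b]\times[0,1]$. Under these conditions the minimum and the supremum can be exchanged (Fan, 1953). So for each $\epsilon\in(0,r)$ there is a $g$ with $G(g)\ge h-\epsilon$, where $h=\max(r^*,H(g))$.

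Put $\lambda=(r-\epsilon)/h$ and $g_1(f)=\lambda g(f)+(1-\lambda)f$. Then

$$H(g_1)\le r-\epsilon,\qquad G(g_1)\ge r-2\epsilon+(1-r/r^*)r_0.$$

Fix $\epsilon$ so small that $G(g_1)>r$, and fix $r'$ with $r<r'<G(g_1)$.

*Step 2: Some neuron has an expensive profile.* Call $x$ *bad* if $\min_{\theta\in[a,b]}\Psi_\theta(x)\ge r'P$. Let $u_p=g_1(F_p)$ and $X\sim\nu_u$. By the law of large numbers, with high probability $X$ is bad and $\log(\nu_u/\nu_F)(X)\le(r-\epsilon/2)P$. The convergence is uniform in $\theta$ because $\psi_\theta$ is uniformly Lipschitz in $\theta$. Thus with high probability $F$ is such that

$$\rho:=\nu_F(\text{bad})\ge\tfrac12e^{-(r-\epsilon/2)P}.$$

Condition on such an $F$. Since $N\rho\to\infty$, with high probability some neuron has a bad profile.

*Step 3: The first such neuron cannot be stable.* For a bad $x$, let $\theta$ minimize $\Psi_\theta(x)$, and define $y=y(x)$ by $y_p=\partial_\theta\psi_\theta(F_p,x_p)$. The derivative of the convex function $\theta\mapsto\Psi_\theta(x)$ is nonpositive at $a$ and nonnegative at $b$. Hence $\sum_py_p=0$.

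Where $\psi_\theta(F_p,x_p)>0$ we have $y_p=\log\frac{\theta(1-F_p)}{(1-\theta)F_p}$, and elsewhere $y_p=0$. So $y\ne0$, its positive entries have $x_p=1$, and its negative entries have $x_p=0$. For $X\sim\nu_F$, direct computation gives

$$\mathsf P(\langle y,X\rangle\ge0)\le\prod_p\mathsf Ee^{y_p(X_p-\theta)}=e^{-\Psi_\theta(x)}\le e^{-r'P}.$$

If neuron $i$ has profile $x$ and is stable in every pattern, then

$$0<\sum_py_p\Big(\sum_{j\ne i}J_{ij}\xi_j^{(p)}-\theta_i\Big)=\sum_{j\ne i}J_{ij}\langle y,\xi_j\rangle.$$

Since $J_{ij}\ge0$, some $j\ne i$ has $\langle y(\xi_i),\xi_j\rangle>0$. The probability that this happens for the first neuron with a bad profile is at most

$$\sum_i\sum_{j\ne i}\rho\,e^{-r'P}(1-\rho)^{(i-2)_+}\le2Ne^{-r'P}\to0.\qquad∎$$

**Proof of Proposition 3.** Let $\beta=\max(b,1-a)<1$. Fix a small constant $\epsilon>0$, and put $C_2=2/\epsilon$ and $k=\lfloor\epsilon Q\rfloor$. We may assume $1\le k\le N/4$.

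For $B\not\ni i$ with $|B|\le k$, let $T(i,B)$ be the event that at least one of the following holds:

(i) Equation 4.2 holds with $B_i=B$ and some affine $v$.

(ii) For some affine $v$, we have $\xi_i^{(p)}=\mathbf 1[F_p>v(z^{(p)})]$ for all but at most $\epsilon P$ of the patterns with $|v(z^{(p)})-F_p|>\Delta_0$.

Suppose that $\mathcal E_1$ holds and $Z$ supports the patterns. We claim that every $i$ satisfies $T(i,B)$ for some $B$. If $|B_i|\le k$, take $B=B_i$. Otherwise $|B_i|\ge\epsilon Q$, and we divide the function $v$ of equation 4.2 by $|B_i|$. Each exception in (ii) then has $|\bar\xi_{B_i}^{(p)}-F_p|>\Delta_0$. By equation 4.3, the number of exceptions is at most $(1/\epsilon+3)\Delta_0^{-2}\log N\le\epsilon P$. So $T(i,\emptyset)$ holds.

Next, let $i\notin R$ and condition on all profiles except $\xi_i$. A family of $m$ affine functions on $\mathbb R^q$ has at most $(2m+1)^q$ sign vectors. We apply this to the coefficients of $v$, with $q\le\sqrt P+1$ and $m\le2P$, and get $e^{o(P)}$ sign vectors.

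Thus (i) allows $e^{o(P)}$ values of $\xi_i$, each of probability at most $\beta^P$. In (ii), the signs of the numbers $v(z^{(p)})-F_p\pm\Delta_0$ and the set of exceptions determine at least $P/2$ coordinates of $\xi_i$, because $Z$ is not accurate. For small $\epsilon$, the conditional probability of $T(i,B)$ is therefore at most

$$e^{o(P)}\Big(\beta^P+\beta^{P/2}\sum_{j\le\epsilon P}\binom Pj\Big)\le\beta^{P/3}. \tag{A.1}$$

If every neuron satisfies some $T(i,B)$, we can successively choose $n=\lfloor N/(2k+2)\rfloor\ge N/(8k)$ pairs $(i_m,B^m)$ for which $T(i_m,B^m)$ holds and

$$i_m\notin R\cup\bigcup_{m'<m}\big(B^{m'}\cup\{i_{m'}\}\big).$$

For a fixed sequence of this kind, the first $m-1$ events do not involve $\xi_{i_m}$. By equation A.1, all $n$ events hold with probability at most $\beta^{Pn/3}$. There are at most $N^{3kn}\le e^{3\epsilon Pn}$ sequences. For small $\epsilon$ the total is at most $\beta^{Pn/4}$. Since $Pn\ge N\log N/(8\epsilon)$, this is at most $N^{-3N}$ if $\epsilon$ is small enough. ∎

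**Proof of Proposition 4.** The constants in this proof do not depend on $\sigma\le1$. We choose $\sigma$ small first and then $Q$ large. Put $\lambda=Kw\le\sigma\log(1/w)$. We have

$$\log N\le8Pw^3,\qquad \Delta_0\le Cw^{3/2}\le1,\qquad 1\le K\le\sqrt P.$$

Every tuned inhibitory neuron has output $\mathbf 1[\bar\xi_A^{(p)}>\tau]$, where $A\neq\emptyset$ and $|A|\tau\in\{-1,0,\dots,|A|\}$. Call it *small* if $|A|\le w^{-2}$ and *large* otherwise.

Cut $[0,1)$ into bins $I$ of width $w$. Let $\delta(I,\tau)$ be the distance from $\tau$ to $I$. Then

$$\sum_Ie^{-\delta(I,\tau)^2/w^2}\le C. \tag{A.2}$$

The *default* output in bin $I$ is $\mathbf 1[\inf I>\tau]$. By Hoeffding's inequality, for $F_p\in I$,

$$\mathsf P(\text{the output is not the default}\mid F_p)\le e^{-2|A|\delta(I,\tau)^2}. \tag{A.3}$$

Assign *cost* 0 to a default output and cost $\delta(I,\tau)^2/w^2$ to the opposite output.

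*Step 1: Large neurons have small total cost.* For a fixed large $(A,\tau)$ and one pattern, equations A.2 and A.3 and the bounded density give

$$\mathsf E\exp\{|A|w^2\cdot\text{cost}\}\le1+\sum_I\mu(I)e^{-|A|\delta(I,\tau)^2}\le1+Cw.$$

So, except with probability $N^{-3|A|}$, the total cost over the patterns is at most

$$\frac{CPw+3|A|\log N}{|A|w^2}\le C_3Pw.$$

There are at most $(m+2)N^m$ pairs with $|A|=m$. Hence the event $\mathcal E_2$ that this bound holds for all large pairs has high probability.

*Step 2: Proof of part 1.* The *description* of a circuit lists $(A_l,\tau_l)$ for its small neurons and only $\tau_l$ for its large ones. The number of descriptions is at most

$$\exp(CKw^{-2}\log N)\le e^{C\lambda P}. \tag{A.4}$$

Fix a description, and let $R$ be the union of the input sets of the small neurons. Then $|R|\le Kw^{-2}\le8\sigma P\le N/2$. Condition on $F\in\mathcal E_0$ and on the profiles in $R$. This determines the columns of $Z$ that belong to small neurons.

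Let $I_p$ be the bin of $F_p$. For a large neuron, the number of columns of total cost at most $C_3Pw$ is bounded by

$$e^{C_3Pw}\prod_p\big(1+e^{-\delta(I_p,\tau)^2/w^2}\big)\le e^{CPw},$$

using $\mathcal E_0$ and equation A.2. On $\mathcal E_2$, the matrix $Z$ is therefore one of at most $e^{C\lambda P}$ candidates determined by the conditioning.

For small $\sigma$, there are at most $N^N$ pairs of a description and a candidate. Applying proposition 3 to each candidate that is not accurate proves part 1.

*Step 3: Discretizing the readout.* Suppose that $|v(z^{(p)})-F_p|\le\Delta_0$ on a set $S$ of at least $P/2$ patterns. Choose a nonsingular square submatrix of maximal size in the matrix with rows $(1,z^{(p)})$, $p\in S$. Its determinant is a nonzero integer. By Cramer's rule, we can replace $v$ by a function with the same values on $S$ and with coefficients of modulus at most $2(K+1)!$.

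Round these coefficients to multiples of $\Delta_0/(K+1)$. The result has error at most $2\Delta_0$ on $S$. It lies in a fixed set $V$ of affine functions, with $|V|\le\exp(CK^2\log Q)\le e^P$.

*Step 4: An accurate circuit has many lucky patterns.* Fix a description and a $v\in V$. Call a small neuron *undecided* in $I$ if $\delta(I,\tau_l)\le w^{-0.1}|A_l|^{-1/2}$. Put

$$m(I)=\sum_{l\text{ undecided in }I}|A_l|,\qquad n(I)=\sum_{l\text{ large}}e^{-\delta(I,\tau_l)^2/w^2}.$$

A small neuron is undecided in at most $4w^{-1.1}|A_l|^{-1/2}$ bins, and $|A_l|^{1/2}\le1/w$. Hence $\sum_Im(I)\le4Kw^{-2.1}$. By equation A.2, $\sum_In(I)\le CK$.

Call $I$ *crowded* if $m(I)>C_4\lambda w^{-2.1}$ or $n(I)>C_4\lambda$. There are at most $C/(C_4w)$ crowded bins. Fix $C_4$ so large that on $\mathcal E_0$ they contain at most $P/8$ patterns.

Call pattern $p$ *lucky* if its bin is not crowded and there is a $z\in\{0,1\}^K$ with these properties:

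- Its small coordinates are the outputs of the small neurons on $\xi^{(p)}$.
- Its large coordinates have total cost at most $8C_3\lambda$.
- $|v(z)-F_p|\le2\Delta_0$.

On $\mathcal E_2$, the large neurons of any circuit have total cost at most $C_3\lambda P$. So their cost exceeds $8C_3\lambda$ on at most $P/8$ patterns. Consequently, on $\mathcal E_0\cap\mathcal E_2$, an accurate circuit yields a description and a $v\in V$ with at least $P/4$ lucky patterns.

*Step 5: Lucky patterns are rare.* For a fixed description and $v$, the patterns are lucky independently. In an uncrowded bin $I$, the number of choices for the large coordinates is at most

$$e^{8C_3\lambda+n(I)}\le e^{C\lambda}\le w^{-0.05}.$$

By equation A.3, all small neurons that are not undecided give their defaults, except with probability at most $K\exp(-2w^{-0.2})$. When they do, the small coordinates are a function of the states $Y\in\{0,1\}^m$ of a fixed set of $m\le m(I)\le w^{-2.2}$ excitatory neurons.

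So few neurons rarely locate $F_p$ to within $2\Delta_0$. Let $\pi_f$ be the law of $Y$ given $F_p=f$. Then

$$\sum_y|\partial_f\pi_f(y)|=\frac{\mathsf E|\mathrm{Bin}(m,f)-mf|}{f(1-f)}\le C\sqrt m,\qquad f\in[a,b].$$

Hence $\sum_y\sup_{f\in I\cap[a,b]}\pi_f(y)\le1+Cw\sqrt m$. Since $\mu$ has a bounded density, every function $g$ satisfies

$$\mathsf P\big(F_p\in I,\ |g(Y)-F_p|\le2\Delta_0\big)\le C\Delta_0(1+w\sqrt m)\le Cw^{1.4}.$$

Sum over the $1/w$ bins and the choices of large coordinates. For small $w$, a pattern is lucky with probability at most

$$Cw^{0.35}+K\exp(-2w^{-0.2})\le w^{1/3}.$$

The probability of at least $P/4$ lucky patterns is then at most $2^Pw^{P/12}$. By equation A.4 and $|V|\le e^P$, the union over descriptions and readouts has probability at most

$$\big(2e\,w^{1/12-C\sigma}\big)^P.$$

This tends to 0 when $\sigma$ and then $w$ are chosen small enough, which proves part 2. ∎
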